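\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\Ron}{\mathfrak R}
\newcommand{\Rk}{\mathfrak R^{\circ}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\allowdisplaybreaks

\begin{document}

\title{\Large\bf Nearly Minimax-Optimal Regret for Linear Bandits\\ with Action Sets Known in Advance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear contextual bandits in dimension $d$ with $T$ time periods and at most $n$ actions per period. Li, Wang and Zhou showed that the minimax regret is $\sqrt{dT(\log n)(\log T)}$ up to iterated logarithms when $n\le 2^{d/2}$ and $T$ is large. Their lower bound uses action sets that encode the unknown model and must be hidden until they are played. For $T\ge d^5$, we
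(1) strengthen the lower bound so that it holds on one explicit sequence of action sets, announced to the policy in advance. Its order is unchanged when $T$ is polynomial in $\min\{n,d/\log n\}$, and so is the order $d\sqrt{T\log T}$ for unrestricted action sets. At most a factor $\sqrt{\log\log T}$ is lost whenever $\log T\le\min\{\sqrt n,d/\log n\}$. We also
(2) show that some restriction on $T$ is necessary, by giving an algorithm with regret $O(\sqrt{dT\min\{n,d\}\log(n\log T)})$ on every announced sequence.
For polynomially many actions, our bounds determine the minimax regret on announced sequences as $\sqrt{dT\min\{(\log n)(\log T),n,d\}}$, up to iterated logarithms.
\end{abstract}

\section{Introduction}

In a linear contextual bandit, a policy repeatedly picks a feature vector from a set of candidates and receives a noisy linear reward. The candidates may change over time, and this has a price. Li, Wang and Zhou \cite{LWZ} proved that the minimax regret contains a factor $\sqrt{\log T}$, which is absent from ordinary multi-armed bandits \cite{AB}.

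Their proof uses both that the action sets change and that future action sets are secret. Each stage of their instance is built from the leading digits of the unknown model. A policy that could read the last action set would know the best action in every earlier stage. The lower bound therefore says nothing about problems where the contexts follow a published schedule, or where a known list of customers is served in a given order.

In this paper we show that secrecy is not needed over a wide range of parameters. We also show that it is needed when the horizon is exponentially long compared with the number of actions or the dimension.

\subsection{Problem formulation and minimax regret}

We use the model of \cite{LWZ}. The unknown vector $\theta\in\R^d$ satisfies $\|\theta\|_2\le1$. A sequence $\cA=(\cA_1,\dots,\cA_T)$ of nonempty subsets of the unit ball, each with at most $n$ elements, is fixed before play. For $n=\infty$, all closed sets are allowed. In period $t$ the policy chooses $x_t\in\cA_t$ and observes $r_t=x_t^\top\theta+\epsilon_t$. The noise variables are independent, centered and sub-Gaussian with variance proxy $1$. The regret is
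\[
R^T=\sum_{t=1}^T g_t(x_t),\qquad g_t(x)=\max_{y\in\cA_t}y^\top\theta-x^\top\theta .
\]
We compare two minimax values:
\[
\Ron(T;n,d)=\inf_\pi\,\sup_{\cA}\,\sup_\theta\,\E[R^T],
\qquad
\Rk(T;n,d)=\sup_{\cA}\,\inf_\pi\,\sup_\theta\,\E[R^T].
\]
In both, the last supremum also ranges over the noise distributions. The first value is the one studied in \cite{LWZ}. In the second, the policy $\pi$ may depend on the whole sequence $\cA$, and we say that $\cA$ is \emph{announced}. Since $\Rk\le\Ron$, a lower bound on $\Rk$ is stronger than the same bound on $\Ron$. It applies with any amount of lookahead, and to any model of the contexts that includes deterministic sequences.

\paragraph{Asymptotic notations.} The symbols $O,\Omega,\lesssim,\gtrsim,\asymp$ hide universal constants unless we say otherwise. We write $[m]=\{1,\dots,m\}$ and $\|x\|_A=\sqrt{x^\top Ax}$, and $A^+$ is the pseudoinverse of $A$.

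\subsection{Related works}

Auer \cite{Auer} and Chu et al.\ \cite{Chu} proved $\Ron\lesssim\sqrt{dT\log^3(nT)}$. The closest work to ours is \cite{LWZ}. It improves this bound to $\sqrt{dT(\log n)(\log T)}\cdot\poly(\log\log(nT))$ and proves $\Ron\gtrsim\sqrt{dT(\log n)\log(T/d)}$ for $n\le2^{d/2}$ and large $T$. For $n=\infty$ it gives the lower bound $d\sqrt{T\log T}$, and Li, Wang, Chen and Zhou \cite{LWCZ} later proved
\begin{equation}\label{eq:lwcz}
\Ron(T;\infty,d)\lesssim d\sqrt{T\log T}\cdot\poly(\log\log T).
\end{equation}
Other assumptions on the action sets lead to other rates. On one fixed compact action set, regret $O(d\sqrt T)$ is attainable; see Gopalan \cite{Gop}. Hanna et al.\ \cite{HYF} reduce i.i.d.\ action sets to a fixed one. Jin \cite{Jin} shows that adaptively chosen action sets can be polynomially harder than oblivious ones.

In online learning, a problem whose inputs are announced is called \emph{transductive} \cite{BKM}. With full feedback, announcing the inputs can remove logarithmic factors in $T$ through covering arguments \cite{CL}. Syrgkanis et al.\ \cite{SKS} study oracle-efficient transductive contextual bandits. The classical lower bounds $\Omega(\sqrt{dT})$ \cite{Chu} and $\Omega(d\sqrt T)$ \cite{DHK08,RT} use action sets that do not depend on $\theta$. They therefore apply to $\Rk$, as does the standard product construction that interpolates between them and gives $\Omega(\sqrt{dT\log n})$. We know of no earlier lower bound on $\Rk$ that contains a factor $\sqrt{\log T}$.

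\subsection{Our results}

The main result is Theorem~\ref{thm:lower}. Theorem~\ref{thm:upper} shows how far it could possibly be extended.

\begin{theorem}[Upper bound]\label{thm:upper}
For all $d\ge1$, $2\le n<\infty$ and $T\ge3$,
\[
\Rk(T;n,d)\lesssim\sqrt{dT\cdot\min\big\{(\ln n)(\ln T),\ \min\{n,d\}\ln(n\ln T)\big\}} .
\]
The first of the two bounds also holds for $\Ron(T;n,d)$.
\end{theorem}

The new part is the second bound. The first is a routine sharpening of \cite{LWZ} that comes out of the same proof. To state the lower bound, let
\[
L=\ln T,\qquad \ell=\max\Big\{1,\frac{\ln n}{\ln\ln T}\Big\},\qquad \Phi=\min\{\ell L,\ n,\ d\ell,\ dL\}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge8$, $T\ge d^5$ and $2\le n\le\infty$. Each of the following bounds holds on an explicit announced sequence, with standard Gaussian noise.
\begin{enumerate}
\item[(a)] $\Rk(T;n,d)\gtrsim\sqrt{dT\min\{\Phi,\sqrt{d\ell L}\}}$.
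\item[(b)] If $n\le2^{d/2}$, then $\Rk(T;n,d)\gtrsim\sqrt{dT(\ln n)\ln\min\{n,d/\log_2n\}}$.
\item[(c)] If $n\ge T^d$, then $\Rk(T;n,d)\gtrsim d\sqrt{T\ln T}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $d\ge8$, $T\ge d^5$ and $n\ge2$. Fix $C\ge1$, on which the hidden constants may depend.
\begin{enumerate}
\item[(i)] If $n\le 2^{d/2}$ and $T\le\min\{n,d/\log_2n\}^C$, then $\Rk\asymp\Ron\asymp\sqrt{dT(\ln n)(\ln T)}$.
\item[(ii)] If $\ln T\le\min\{\sqrt n,d/\ln n\}$, then $\Rk\gtrsim\sqrt{dT(\ln n)(\ln T)/\ln\ln T}$.
\item[(iii)] Suppose that $n\le d^C$, or that one of $d,\ell,L$ is at least the product of the other two. Then
\[
\sqrt{dT\Phi}\lesssim\Rk\lesssim\sqrt{dT\Phi}\cdot\poly(\log\log T).
\]
When $n\le d^C$ we have $\Phi\asymp\min\{\ell L,n,d\}$.
\end{enumerate}
\end{corollary}

\begin{table}[t]
\centering\small
\caption{Bounds on $\Rk(T;n,d)$ for $T\ge d^5$, with iterated logarithms omitted.}\label{tab}
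\begin{tabular}{c|c|c|c}
\hline
\multicolumn{2}{c|}{}&Upper bound&Lower bound\\\hline
$n\le\poly(d)$&Previous&$\sqrt{dT(\log n)(\log T)}$ \cite{LWZ}&$\sqrt{dT\log n}$\\
&This paper&$\sqrt{dT\min\{(\log n)(\log T),n,d\}}$&$\sqrt{dT\min\{(\log n)(\log T),n,d\}}$\\\hline
$n=\infty$&Previous&$d\sqrt{T\log T}$ \cite{LWCZ}&$d\sqrt T$ \cite{DHK08}\\
&This paper&&$d\sqrt{T\log T}$\\\hline
\end{tabular}
\end{table}

Table~\ref{tab} compares these bounds with earlier ones. In the ranges (i) and (ii), and for unrestricted action sets, announcing the sequence saves at most an iterated logarithm. An upper limit on $T$ cannot be dropped from (ii). By Theorem~\ref{thm:upper}, the lower bound of \cite{LWZ} fails for $\Rk$ once $\min\{n,d\}\log\log T=o(\log T)$. For fixed $n,d\ge2$, in particular, $\Rk=O(\sqrt{T\log\log T})$ while $\Ron=\Omega(\sqrt{T\log T})$.

\begin{remark}\label{rem:gap}
We do not determine $\Rk$ outside the range of (iii). There our bounds differ by a further factor of at most $\min\{d,\ell,L\}^{1/4}$. For example, if $n=2^{d/2}$ and $T=d^5$, then up to iterated logarithms $\Rk$ lies between $d\sqrt T(\log T)^{1/4}$ and $d\sqrt{T\log T}$. We also make no claim that the algorithm behind the second bound of Theorem~\ref{thm:upper} is computationally efficient.
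\end{remark}

\subsection{Techniques and insights}

For the upper bound, an announced sequence lets us cover the greedy rules $t\mapsto\arg\max_{x\in\cA_t}x^\top\theta$ before play begins. A cover that errs on a $1/\ln T$ fraction of the periods has logarithmic size $O(d\log(n\log T))$. Such errors would normally cost almost linear regret. We make them cheap by first running SupLinUCB and stopping it at an accuracy about $\ln T$ times coarser than the target regret per period. Stopping early pays for the $\ln T$ in the elliptical potential lemma, and the rarity of the errors pays for the coarser accuracy.

For the lower bound, we keep from \cite{LWZ} the plan of stages with geometrically growing actions, each of which tests one more digit of $\theta$. The difficulty is that the earlier digits then have an enormous effect on the rewards, and an announced sequence cannot subtract them. We overcome it in two ways.

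In the first construction each digit changes only one of $m$ cells, and the reward is a concave quadratic in each cell. An old digit can then only make an action bad, and the untouched cells form a fresh multi-armed bandit. With more actions, a cell can be used several times, by offering one action for each of its likely histories. In the second construction the digits are nearly orthogonal vectors, so old digits stay harmless for a logarithmic number of stages.

\section{Upper bounds}

\subsection{The SupLin-Exp4 algorithm}

The algorithm has two parts. The \emph{filter} is SupLinUCB \cite{Auer,Chu}, with confidence levels that vary in the spirit of \cite{LWZ}. The \emph{selector} is Exp4 \cite{ACFS}, with the linear reward estimator and exploration scheme of \cite{DHK07,BCK}. That combination also appears in \cite{LWZi}.

Fix an order on each $\cA_t$. A \emph{rule} is a map $f$ with $f(t)\in\cA_t$ for all $t$. Let $f_\theta(t)$ be the first maximizer of $x^\top\theta$ in $\cA_t$. The algorithm has a parameter $s\ge1$. Let $\cF$ be a maximal subset of $\{f_\theta:\|\theta\|_2\le1\}$ whose members pairwise differ in more than $T/s$ periods. By maximality, every $f_\theta$ differs from some member of $\cF$ in at most $T/s$ periods. Constructing $\cF$ is the only use we make of future action sets.

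Set
\[
\Delta=\sqrt{\frac{sd\ln T\ln(ns)}{T}},\qquad \Gamma=\min\{n,d\},\qquad H=2d\ln(9sn^2),\qquad \eta=\sqrt{\frac H{\Gamma T}} .
\]
Let $\zeta_0$ be the least nonnegative integer with $2^{-\zeta_0}\le\Delta$. For each layer $\zeta\in[\zeta_0]$, set
\[
p_\zeta=4^{\zeta-\zeta_0}/s,\qquad \beta_\zeta=1+\sqrt{2\ln(2n/p_\zeta)} .
\]

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1: SupLin-Exp4.} Initialize $\Lambda_\zeta=I$ and $\lambda_\zeta=0$ for $\zeta\in[\zeta_0]$, and $w(f)=1$ for $f\in\cF$. In period $t$, set $\cN_{1,t}=\cA_t$ and proceed as follows.

\smallskip
\emph{Filter.} For $\zeta=1,\dots,\zeta_0$:
\begin{enumerate}
\item If some $x\in\cN_{\zeta,t}$ has $\beta_\zeta\|x\|_{\Lambda_\zeta^{-1}}>2^{-\zeta}$, play the first such action as $x_t$. Add $x_tx_t^\top$ to $\Lambda_\zeta$ and $r_tx_t$ to $\lambda_\zeta$, and end the period. We say that it \emph{stops} at layer $\zeta$.
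\item Otherwise the period \emph{passes} layer $\zeta$. With $\hat\theta_\zeta=\Lambda_\zeta^{-1}\lambda_\zeta$, set
\[
\cN_{\zeta+1,t}=\Big\{x\in\cN_{\zeta,t}:\ x^\top\hat\theta_\zeta\ge\max_{y\in\cN_{\zeta,t}}y^\top\hat\theta_\zeta-2^{1-\zeta}\Big\}.
\]
\end{enumerate}
\emph{Selector.} A period that passes all layers is \emph{free}. In a free period, let $\cN_t=\cN_{\zeta_0+1,t}$.
\begin{enumerate}\setcounter{enumi}{2}
\item Let $\tilde f(t)=f(t)$ if $f(t)\in\cN_t$, and let $\tilde f(t)$ be the first element of $\cN_t$ otherwise. Let $\mu_t$ be the law of $\tilde f(t)$ when $f$ is drawn with probability proportional to $w(f)$.
\item Let $\nu_t$ be the design on $\cN_t$ from Lemma~\ref{lem:tools}(b). Play $x_t\sim q_t=(1-\eta\Gamma)\mu_t+\eta\Gamma\nu_t$.
\item With $Q_t=\sum_xq_t(x)xx^\top$, multiply each $w(f)$ by $\exp\big(\eta\,\tilde f(t)^\top Q_t^+x_t\,r_t\big)$.
\end{enumerate}
\end{minipage}}
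\end{center}

We use the selector only when $\eta\Gamma\le1/2$.

\subsection{Regret analysis}

\subsubsection{The cost of the filter}

Say that period $t$ \emph{fails} at layer $\zeta$ if it passes that layer and $|x^\top(\hat\theta_\zeta-\theta)|>2^{-\zeta}$ for some $x\in\cN_{\zeta,t}$. The next lemma is the independence argument of Auer \cite{Auer}.

\begin{lemma}\label{lem:fail}
Each period fails at layer $\zeta$ with probability at most $p_\zeta$.
\end{lemma}

\begin{proof}
Take independent copies $\epsilon_t^{1},\dots,\epsilon_t^{\zeta_0+1}$ of each $\epsilon_t$. Let a period that stops at layer $\zeta$ use copy $\zeta$, and let a free period use the last copy. The layer is determined before the reward is drawn, so the law of the process does not change.

By induction on $\zeta$, the periods that reach layer $\zeta$, their sets $\cN_{\zeta,t}$ and the actions played at that layer are functions of the copies with index less than $\zeta$. Condition on those copies. Then
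\[
x^\top(\hat\theta_\zeta-\theta)=-x^\top\Lambda_\zeta^{-1}\theta+\sum_{t'}x^\top\Lambda_\zeta^{-1}x_{t'}\,\epsilon_{t'}^{\zeta},
\]
where $t'$ ranges over the earlier periods that stopped at layer $\zeta$, and all coefficients are fixed. Since $\Lambda_\zeta\succeq I$, the first term has absolute value at most $\|x\|_{\Lambda_\zeta^{-1}}$. The sum is sub-Gaussian with variance proxy at most $\|x\|^2_{\Lambda_\zeta^{-1}}$. If the period passes, then $\|x\|_{\Lambda_\zeta^{-1}}\le2^{-\zeta}/\beta_\zeta$ on $\cN_{\zeta,t}$. A union bound gives failure probability at most $2ne^{-(\beta_\zeta-1)^2/2}=p_\zeta$.
\end{proof}

\begin{lemma}\label{lem:filter}
Let $y_t=x_t$ in periods that are not free, and let $y_t\in\cN_t$ in free periods. Suppose that, surely, at most $T/s$ free periods have both $f_\theta(t)\in\cN_t$ and $y_t\ne f_\theta(t)$. Then
\[
\E\sum_{t=1}^Tg_t(y_t)\lesssim\sqrt{\frac{dT\ln T\ln(ns)}{s}} .
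\]
\end{lemma}

\begin{proof}
We claim that if $\cN_{\zeta,t}$ is defined and period $t$ fails at no layer before $\zeta$, then
\begin{equation}\label{eq:gap}
f_\theta(t)\in\cN_{\zeta,t}\qquad\text{and}\qquad g_t\le2^{3-\zeta}\ \text{ on }\cN_{\zeta,t}.
\end{equation}
This holds for $\zeta=1$ because $g_t\le2$. If layer $\zeta$ is passed without failure, then $f_\theta(t)$ survives it, and every survivor has gap at most $2^{1-\zeta}+2\cdot2^{-\zeta}=2^{3-(\zeta+1)}$. This proves \eqref{eq:gap}.

The action $y_t$ lies in every candidate set of period $t$. We split the periods into three kinds.

\emph{Periods with a failure.} Apply \eqref{eq:gap} at the first failing layer. By Lemma~\ref{lem:fail}, the expected contribution is at most $T\sum_{\zeta}p_\zeta2^{3-\zeta}\le16\cdot2^{-\zeta_0}T/s\le16\Delta T/s$.

\emph{Free periods without a failure.} By \eqref{eq:gap} and the hypothesis, at most $T/s$ of them have a nonzero gap, and each gap is at most $2^{2-\zeta_0}$. They contribute at most $4\Delta T/s$.

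\emph{Periods that stop without a failure.} These exist only if $\zeta_0\ge1$, in which case $2^{\zeta_0}<2/\Delta$. By Lemma~\ref{lem:tools}(a), at most $2d\ln(1+T)\,4^\zeta\beta_\zeta^2$ periods stop at layer $\zeta$. Since $\beta_\zeta^2\lesssim\ln(ns)+\zeta_0-\zeta$, their total contribution is at most a constant times
\[
d\ln T\sum_{\zeta=1}^{\zeta_0}2^\zeta\big(\ln(ns)+\zeta_0-\zeta\big)\lesssim\frac{d\ln T\ln(ns)}{\Delta}.
\]
By the choice of $\Delta$, all three contributions have the stated order.
\end{proof}

\subsubsection{The cost of the selector}

The size of $\cF$ is bounded by Dudley's sampling argument \cite{Dud}.

\begin{lemma}\label{lem:cover}
$\ln|\cF|\le H$.
\end{lemma}

\begin{proof}
Let $M=|\cF|$. We may assume $M\ge3$. Draw $u=\lceil2s\ln M\rceil\le3s\ln M$ periods independently and uniformly. Two distinct members of $\cF$ agree on all of them with probability at most $e^{-u/s}\le M^{-2}$. Hence some $u$ periods distinguish all members of $\cF$.

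On those periods, $f_\theta$ is determined by at most $un^2$ indicators $\mathbf 1\{(x-y)^\top\theta\ge0\}$. With $v=(\ln M)/d$, Lemma~\ref{lem:tools}(c) gives
\[
e^{v}\le e\max\{1,3sn^2v\}\le9sn^2e^{v/2},
\]
where we used $v\le e^{v/2}$. Thus $v\le2\ln(9sn^2)$.
\end{proof}

\begin{lemma}\label{lem:exp4}
If $\eta\Gamma\le1/2$, then every fixed $f\in\cF$ satisfies $\E\sum_{t\text{ free}}(\tilde f(t)-x_t)^\top\theta\le9\sqrt{\Gamma HT}$.
\end{lemma}

\begin{proof}
Consider a free period, and let $\E_t$ denote expectation given the past. The range of $Q_t$ is the span of $\cN_t$. Also $x^\top Q_t^+x\le1/\eta$ on $\cN_t$, by the choice of $\nu_t$. For $x\in\cN_t$, put $z_x=\eta\,x^\top Q_t^+x_t$. Then $|z_x|\le1$ and
\[
\E_t[z_xr_t]=\E_t[z_x\,x_t^\top\theta]=\eta\,x^\top\theta,\qquad \E_t[z_x^2]=\eta^2x^\top Q_t^+x .
\]
Sub-Gaussianity and the inequality $e^y\le1+y+y^2$ for $y\le3/2$ give
\[
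\E_t[e^{z_xr_t}\mid x_t]\le\exp\big(z_x\,x_t^\top\theta+z_x^2/2\big)\le1+z_x\,x_t^\top\theta+3z_x^2 .
\]
Since $\mu_t\le2q_t$, we have $\sum_x\mu_t(x)x^\top Q_t^+x\le2\,\mathrm{tr}(Q_t^+Q_t)\le2\Gamma$. Let $W=\sum_{f'}w(f')$. By Jensen's inequality, the expected increase of $\ln W$ in this period is at most
\[
\eta\sum_x\mu_t(x)\,x^\top\theta+6\eta^2\Gamma\le\eta\,\E_t[x_t^\top\theta]+8\eta^2\Gamma .
\]
Initially $\ln W\le H$ by Lemma~\ref{lem:cover}. At the end, $\E\ln W\ge\E\ln w(f)=\eta\,\E\sum_{t\text{ free}}\tilde f(t)^\top\theta$. The quantity in the lemma is therefore at most $H/\eta+8\eta\Gamma T=9\sqrt{\Gamma HT}$.
\end{proof}

\subsubsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the first bound, take $s=1$ and replace the selector by an arbitrary choice from $\cN_t$. This policy never looks ahead, and Lemma~\ref{lem:filter} applies with $y_t=x_t$.

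For the second bound, take $s=\ln T$. If $\eta\Gamma>1/2$, every policy has $R^T\le2T\le4\sqrt{\Gamma HT}$. Otherwise run Algorithm~1, and let $f\in\cF$ differ from $f_\theta$ in at most $T/s$ periods. Lemma~\ref{lem:filter} applies with $y_t=\tilde f(t)$ in free periods. Adding Lemma~\ref{lem:exp4} gives
\[
\E[R^T]=\E\sum_tg_t(y_t)+\E\sum_{t\text{ free}}(\tilde f(t)-x_t)^\top\theta\lesssim\sqrt{dT\ln(n\ln T)}+\sqrt{\Gamma HT}.
\]
In both cases the bound follows from $H\lesssim d\ln(n\ln T)$.
\end{proof}

\section{Lower bounds}

Throughout this section $d\ge8$, $T\ge d^5$, and the noise is standard Gaussian. We fix a deterministic sequence $\cA$, draw $\theta$ from a finitely supported prior, and bound the average regret of an arbitrary policy from below. This gives a lower bound on $\Rk$.

Section~\ref{sec:layout} describes a layout common to both constructions. Section~\ref{sec:cells} proves part (a) of Theorem~\ref{thm:lower}, Section~\ref{sec:codes} proves part (b), and Section~\ref{sec:inf} proves part (c).

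\subsection{Stages and dimension groups}\label{sec:layout}

A \emph{gadget} consists of finite sets of \emph{options} $O_1,\dots,O_J\subset\R^h$ and a random vector $\vartheta\in\R^h$ with $\|\vartheta\|_2^2\le h/d$. The options do not depend on $\vartheta$. As in \cite{LWZ}, we combine gadgets by taking products and by sharing time.

Given an integer $k\ge1$ with $kh\le d$, let
\[
G=\lfloor d/(kh)\rfloor,\qquad N=\lfloor T/(GJ)\rfloor .
\]
We will always have $J\le\log_2T$, so $GJ\le T$. Hence $G\ge d/(2kh)$ and $N\ge T/(2GJ)$.

Form $G$ groups of $k$ copies of the gadget, all on disjoint coordinates. The model $\theta$ consists of $Gk$ independent draws of $\vartheta$, padded with zeros, so $\|\theta\|_2\le1$. The groups are played one after another, each for $J$ stages of $N$ periods. In stage $j$ of a group, the action set is $O_j^k$ on the coordinates of that group and zero elsewhere. Any leftover periods have action set $\{0\}$.

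An action selects one option in each copy of the current group. The regret of a period is therefore a sum of $k$ nonnegative terms, one for each copy.

The options will be proportional to a scale $\delta=\sqrt{B/N}$, where $B$ depends on the gadget. To check their norms we use
\begin{equation}\label{eq:scale}
k\delta^2\le\frac{2kGJB}{T}\le\frac{2dJB}{hT}.
\end{equation}
If every copy has average regret at least $cJ\delta N$ over its $J$ stages, then the total average regret is at least
\begin{equation}\label{eq:total}
c\,GkJ\sqrt{BN}\ \ge\ \frac c2\sqrt{dT\cdot kJB/h}.
\end{equation}

\subsection{The lower bound for general horizons}\label{sec:cells}

Let $J_0=\lfloor(\log_2T)/15\rfloor$. Since $T\ge2^{15}$, we have $1\le J_0\asymp L$ and $2J_0\le L$.

\begin{proposition}\label{prop:cells}
Let $k\ge1$, $m\ge2$ and $1\le J\le J_0$ be integers, and put $D=\lfloor2(J-1)/m\rfloor$. If
\[
3km\le d\qquad\text{and}\qquad\Big(m\sum_{i=0}^D\binom{J-1}{i}\Big)^k\le n,
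\]
then $\Rk(T;n,d)\gtrsim\sqrt{dTkJ}$.
\end{proposition}

The main idea is already visible when $k=1$ and $J\le m/2$. Then $D=0$, and the gadget is a sequence of $J$ bandit problems with $m$ arms each, all sharing the same $3m$ coordinates.

\subsubsection{Construction of adversarial problem instances}

Take $h=3m$ and $B=m/192$. Divide the coordinates of the gadget into $m$ \emph{cells} of three coordinates.

\paragraph{Hidden vectors.} Draw independent \emph{digits} $I_1,\dots,I_J\in\{0\}\cup[m]$. Each digit is $0$ with probability $1/2$ and equals each $b\in[m]$ with probability $1/(2m)$. Cell $b$ of $\vartheta$ is
\[
d^{-1/2}(1,\gamma_b,\gamma_b^2),\qquad\text{where}\quad\gamma_b=\sum_{i:\,I_i=b}4^{-i}.
\]

\paragraph{Options.} An option of stage $j$ is indexed by a cell $b$ and a set $S\subseteq[j-1]$ with $|S|\le D$. One can read it as a guess that $I_j=b$ and that the earlier digits equal to $b$ are those in $S$. The option vanishes outside cell $b$, and on that cell it equals
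\[
-\delta\sqrt d\,16^j\,(y^2,-2y,1),\qquad\text{where}\quad y=4^{-j}+\sum_{i\in S}4^{-i}.
\]
Its inner product with $\vartheta$ is $-\delta X^2$, where
\begin{equation}\label{eq:X}
X=4^j(\gamma_b-y)=\sum_{i<j}4^{j-i}\big(\mathbf 1\{I_i=b\}-\mathbf 1\{i\in S\}\big)-\mathbf 1\{I_j\ne b\}+\sum_{i>j}4^{j-i}\mathbf 1\{I_i=b\}.
\end{equation}

By hypothesis, each action set has at most $n$ elements. Since $y\le1/3$, Eq.~\eqref{eq:scale} shows that every action has squared norm at most
\[
2k\delta^2d\,256^J\le d^2J\,256^J/T\le d^2\,512^{J_0}/T\le1 .
\]
The last step uses $d^2\le T^{2/5}$ and $512^{J_0}\le T^{3/5}$.

\subsubsection{Suboptimal pulls and their implications}

Call cell $b$ \emph{open} at stage $j$ if at most $D$ of the digits $I_1,\dots,I_{j-1}$ equal $b$.

\begin{lemma}\label{lem:cells}
The following hold in every stage $j$, for all values of the digits.
\begin{enumerate}
\item[(a)] At least $1+m/4$ cells are open.
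\item[(b)] An option with regret $g$ satisfies $X^2\le1+g/\delta$.
\item[(c)] If $I_j=b$ and $b$ is open, then every option in another cell has regret at least $\delta/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
At most $(J-1)/(D+1)<m/2$ cells are not open. The number $o$ of open cells thus exceeds $m/2$. Hence $o\ge2$ and $o-1\ge o/2\ge m/4$, which proves (a).

In \eqref{eq:X}, the first sum is a multiple of $4$ and the last sum lies in $[0,1/3]$. An open cell $b$ contains the option with $S=\{i<j:I_i=b\}$, for which the first sum vanishes. This option has $X^2\le1$. The best option therefore has mean at least $-\delta$, which proves (b).

If $I_j=b$, the same option has $X^2\le1/9$. Every option in another cell has $X\in4\mathbb Z+[-1,-2/3]$, and so $X^2\ge4/9$. This proves (c).
\end{proof}

\subsubsection{The average-case analysis}

We follow the multi-armed bandit argument of Auer et al.\ \cite{ACFS}, with one addition. An option with large $|X|$ is very informative, so we charge its information to its regret through Lemma~\ref{lem:cells}(b). Charging of this kind is familiar from lower bounds for smooth reward functions \cite{RT,Sha}.

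\begin{proof}[Proof of Proposition~\ref{prop:cells}]
Fix a policy and one copy of the gadget. Let $\rho_j$ be the regret of this copy in stage $j$ of its group, averaged over the prior and all other randomness. Let $\bar\rho=J^{-1}\sum_j\rho_j$. By \eqref{eq:total}, it suffices to prove $\bar\rho\ge\delta N/48$.

Fix $j$, and condition on all digits of all copies except the digit $I_j$ of this copy. This determines which cells are open at stage $j$. Let $P_b$ be the law of the interaction up to the end of stage $j$ when $I_j=b$, and let $\E_b$ be its expectation. Put $K_j=\sum_{b\in[m]}\KL(P_0\|P_b)$. Let $N_b$ count the periods of stage $j$ in which the option selected in this copy lies in cell $b$.

\emph{Little information implies large regret.} By Lemma~\ref{lem:change}(a), $\E_bN_b\le\E_0N_b+N\sqrt{\KL(P_0\|P_b)/2}$. Also $\sum_bN_b=N$. By Lemma~\ref{lem:cells}(a,c) and the Cauchy--Schwarz inequality, the conditional expected regret of the copy in stage $j$ is at least
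\[
\frac1{2m}\sum_{b\text{ open}}\frac\delta3\,(N-\E_bN_b)\ \ge\ \frac{\delta N}{6m}\Big(\frac m4-\sqrt{\frac{mK_j}2}\Big).
\]
Let $\bar K$ be the average of $K_j$ over the conditioning and over $j\in[J]$. Jensen's inequality gives
\begin{equation}\label{eq:first}
\bar\rho\ge\frac{\delta N}6\Big(\frac14-\sqrt{\frac{\bar K}{2m}}\Big).
\end{equation}

\emph{Small regret implies little information.} Changing $I_j$ from $0$ to $b$ adds $4^{-j}$ to $\gamma_b$ and changes no other cell. Consider a period in stage $i\le j$ of this group whose selected option lies in cell $b$. Let $X$ and $g$ be the value \eqref{eq:X} and the regret of this option when $I_j=0$. The change replaces $X$ by $X+4^{i-j}$. The squared change of the mean reward is therefore
\[
\delta^216^{i-j}(2X+4^{i-j})^2\le\delta^216^{i-j}(8X^2+2)\le16^{i-j}(10\delta^2+8\delta g),
\]
by Lemma~\ref{lem:cells}(b). In all other periods up to the end of stage $j$, the mean does not change. Each period involves only one cell of this copy, so Lemma~\ref{lem:change}(a) gives
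\[
K_j\le\sum_{i\le j}16^{i-j}\Big(5\delta^2N+4\delta\,\E_0[\text{regret of the copy in stage }i]\Big).
\]
Regret is nonnegative, and $I_j=0$ has probability $1/2$ independently of the other digits. The expectation on the right thus averages to at most $2\rho_i$. Summing the geometric series, we get
\begin{equation}\label{eq:second}
\bar K\le\frac{16}{15}\big(5\delta^2N+8\delta\bar\rho\big).
\end{equation}

Suppose that $\bar\rho<\delta N/48$. Then \eqref{eq:second} gives $\bar K\le6\delta^2N=m/32$. Now \eqref{eq:first} gives $\bar\rho\ge\delta N/48$, a contradiction.
\end{proof}

\subsubsection{Choice of parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
The case $n=\infty$ follows from part (c), so let $n<\infty$. Put
\[
a_1=\lfloor d/6\rfloor,\qquad a_2=J_0,\qquad a_3=\Big\lfloor\frac{\ln n}{3\ln(2J_0)}\Big\rfloor .
\]

Suppose first that $a_3=0$. Then $\ell\le3$, so $\Phi\le3\min\{L,n,d\}$. Take $k=1$, $m=\min\{n,\lfloor d/3\rfloor\}$ and $J=\min\{\lfloor m/2\rfloor,J_0\}$. Then $D=0$, Proposition~\ref{prop:cells} applies, and $kJ\gtrsim\Phi$.

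Now suppose that $a_3\ge1$. Then $a_1\gtrsim d$, $a_2\gtrsim L$ and $a_3\gtrsim\ell$. We claim that there are positive integers $k,u,v$ with
\[
ku\le a_1,\quad uv\le a_2,\quad kv\le a_3,\quad kuv\ge\tfrac18\min\{a_1a_2,\ a_2a_3,\ a_1a_3,\ \sqrt{a_1a_2a_3}\}.
\]
If $a_3\ge a_1a_2$, take $(k,u,v)=(a_1,1,a_2)$. The cases $a_1\ge a_2a_3$ and $a_2\ge a_1a_3$ are symmetric. In the remaining case the numbers $\sqrt{a_1a_3/a_2}$, $\sqrt{a_1a_2/a_3}$ and $\sqrt{a_2a_3/a_1}$ all exceed $1$, and we take their integer parts. This proves the claim.

Set $m=2u$ and $J=uv$. Then $3km\le d$, $J\le J_0$, $m\le2J_0$ and $D\le v$. Since $e^{1/2}\le m$,
\[
m\sum_{i=0}^D\binom{J-1}i\le m^{1+D}\Big(1+\frac1m\Big)^{J-1}\le m^{1+v}e^{v/2}\le(2J_0)^{3v}.
\]
The $k$-th power of the right side is at most $n$, because $kv\le a_3$. So Proposition~\ref{prop:cells} applies, with $kJ=kuv\gtrsim\min\{\Phi,\sqrt{d\ell L}\}$.
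\end{proof}

\subsection{Removing the iterated logarithm for polynomial horizons}\label{sec:codes}

A gadget with $m$ cells uses at least $m$ options, but its ratio $B/h$ is only a constant. This is the source of the factor $\ln\ln T$ in $\ell$. The next gadget has fewer stages, but its ratio $B/h$ is proportional to the logarithm of the number of options.

\subsubsection{Construction of adversarial problem instances}

Let $p\le d$ be a prime with $p\ge p_0$, where $p_0\ge64$ is a sufficiently large universal constant. We use the classical quadratic-phase vectors \cite{All}
\[
\Big(p^{-1/2}e^{2\pi\mathrm i(\alpha z^2+\beta z)/p}\Big)_{z\in\mathbb F_p}\in\mathbb C^p,\qquad\alpha,\beta\in\mathbb F_p .
\]
Two distinct vectors with the same $\alpha$ are orthogonal. Two with different $\alpha$ have an inner product of modulus $p^{-1/2}$, since a quadratic Gauss sum has modulus $\sqrt p$. Identifying $\mathbb C^p$ with $\R^{2p}$, we obtain $p^2$ unit vectors whose pairwise inner products are at most $p^{-1/2}$ in absolute value.

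Take
\[
h=2p,\qquad B=\frac{p\ln p}4,\qquad J=\lfloor\log_2(\sqrt p/4)\rfloor,\qquad M=\lfloor p^2/J\rfloor .
\]
Label $JM$ distinct vectors of the family as $v_{j,a}$, for $j\in[J]$ and $a\in[M]$. Draw $I_1,\dots,I_J$ independently and uniformly from $[M]$, and set
\[
\vartheta=d^{-1/2}\sum_{i=1}^J2^{-i}v_{i,I_i},\qquad O_j=\big\{\delta\sqrt d\,2^jv_{j,a}:a\in[M]\big\}.
\]
By \eqref{eq:scale}, every action has squared norm at most $k\delta^2d\,4^J\le d^2Jp(\ln p)/T\le d^5/T\le1$. In particular, $\delta\le1$.

Option $a$ of stage $j$ has mean $\delta\sum_i2^{j-i}v_{j,a}^\top v_{i,I_i}$. This differs from $\delta\mathbf 1\{a=I_j\}$ by at most $\delta2^J/\sqrt p\le\delta/4$. Every option other than $I_j$ therefore has regret at least $\delta/2$.

\subsubsection{The average-case analysis}

\begin{lemma}\label{lem:codes}
Under any policy, each copy has average regret at least $\delta N/8$ in each stage.
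\end{lemma}

\begin{proof}
Fix a copy and a stage $j$, and condition on all digits other than its $I_j$. Let $P_a$ be the law of the interaction when $I_j=a$. Let $P_0$ be the law when the $j$-th term of $\vartheta$ is deleted in this copy.

Put $N_1=\lceil\delta^{-2}\rceil$. Then $N_1\le2\delta^{-2}=2N/B\le N/2$. Let $E_a$ be the event that option $a$ is selected in this copy at least $N_1$ times during stage $j$. Stop the interaction at the $N_1$-th such selection or at the end of stage $j$, whichever comes first.

The mean rewards under $P_a$ and $P_0$ differ by $\delta$ when option $a$ is selected in stage $j$. In any other period of a stage $i\le j$ of this group, they differ by at most $\delta2^{i-j}/\sqrt p$. They agree in the periods of earlier groups. The squared differences up to the stopping time thus always sum to at most
\[
N_1\delta^2+\frac43\cdot\frac{N\delta^2}p\le2+\frac13\ln p .
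\]
Lemma~\ref{lem:change}(b) gives $P_a(E_a)^2\le e^2p^{1/3}P_0(E_a)$. At most $N/N_1\le B$ of the events $E_a$ can occur together. Hence
\[
\Big(\frac1M\sum_aP_a(E_a)\Big)^2\le\frac{e^2p^{1/3}B}{M}\lesssim\frac{\ln^2p}{p^{2/3}} .
\]
For $p_0$ large enough, the left side is at most $1/4$. So with probability at least $1/2$, an option other than $I_j$ is selected in at least $N/2$ periods of the stage. Each of these periods costs at least $\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $Q=\min\{\sqrt n,d/\log_2n\}$, and note that $\min\{n,d/\log_2n\}\le Q^2$.

If $Q<2p_0$, the claimed bound has order $\sqrt{dT\ln n}$. It follows from Proposition~\ref{prop:cells} with $m=2$, $J=1$ and $k=\min\{\lfloor\log_2n\rfloor,\lfloor d/6\rfloor\}$.

Otherwise, Bertrand's postulate gives a prime $p\in[Q/2,Q]$. Take $k=\lfloor\ln n/(2\ln p)\rfloor\ge1$. Then $M^k\le p^{2k}\le n$ and $kh\le p\log_2n\le d$. By Lemma~\ref{lem:codes} and \eqref{eq:total},
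\[
\Rk(T;n,d)\gtrsim\sqrt{dT\,(k\ln p)\,J}\gtrsim\sqrt{dT(\ln n)(\ln Q)} .\qedhere
\]
\end{proof}

\subsection{Lower bound for infinite action spaces}\label{sec:inf}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Apply Proposition~\ref{prop:cells} with $m=2$, $J=J_0$ and $k=\lfloor d/6\rfloor$. Each action set has at most $2^{kJ}\le T^d$ elements, and $kJ\asymp d\ln T$.
\end{proof}

\subsection{Additional proofs}

\begin{proof}[Proof of Corollary~\ref{cor:main} and Remark~\ref{rem:gap}]
Part (i) follows from Theorem~\ref{thm:lower}(b), the inequality $\Rk\le\Ron$ and the first bound of Theorem~\ref{thm:upper}.

Under the hypothesis of (ii), both $n$ and $d$ are at least $L\ln n$. Hence $\Phi$ and $\sqrt{d\ell L}$ are both at least $L\ln n/\ln L$, and Theorem~\ref{thm:lower}(a) applies.

The upper bound in (iii) holds for all $n$. We have $\ln n\le\ell\ln L$ and $\ln(nL)\le2\ell\ln L$, so Theorem~\ref{thm:upper} covers the cases $\Phi=\ell L$ and $\Phi=d\ell$. If $\Phi=n$, then $n\le\ell L\le L\sqrt n$. Thus $\ln(nL)\le3\ln L$, and Theorem~\ref{thm:upper} covers this case too. The case $\Phi=dL$ is \eqref{eq:lwcz}.

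For the lower bound, order $d,\ell,L$ as $x\le y\le z$, so that $\Phi\le xy$. If $z\ge xy$, then $\sqrt{d\ell L}\ge\Phi$, and Theorem~\ref{thm:lower}(a) gives $\sqrt{dT\Phi}$. In general $\sqrt{d\ell L}\ge y\sqrt x\ge\Phi/\sqrt x$, which gives the factor in Remark~\ref{rem:gap}.

Finally, let $n\le d^C$. If $d\ge\ell L$, we are in the case $z\ge xy$, and $\Phi=\min\{\ell L,n,d\}$. Otherwise $d<\ell L\le CL\sqrt d$, so $d\le C^2L^2$ and $\ell$ is bounded in terms of $C$. Then $x$ is bounded as well, and $\Phi\asymp\min\{\ell L,n,d\}$.
\end{proof}

\appendix
\section{Probability and geometry tools}

\begin{lemma}\label{lem:tools}
The following facts are standard.
\begin{enumerate}
\item[(a)] \textup{(Elliptical potential \cite{APS}.)} Let $y_1,\dots,y_u$ lie in the unit ball of $\R^d$, and put $U_t=I+\sum_{i<t}y_iy_i^\top$. Then $\sum_{t\le u}y_t^\top U_t^{-1}y_t\le2d\ln(1+u)$.
\item[(b)] \textup{(Kiefer--Wolfowitz \cite{KW}.)} Every nonempty finite set $\cN\subset\R^d$ carries a probability measure $\nu$ such that $V=\sum_x\nu(x)xx^\top$ has range $\mathrm{span}\,\cN$, and $x^\top V^+x\le\dim\mathrm{span}\,\cN$ for all $x\in\cN$.
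\item[(c)] \textup{(Sauer's lemma \cite{Sau} for halfspaces.)} For $z_1,\dots,z_u\in\R^d$, the vector $(\mathbf 1\{z_i^\top\theta\ge0\})_{i\le u}$ takes at most $(e\max\{1,u/d\})^d$ values as $\theta$ ranges over $\R^d$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:change}
Run one policy on one sequence of action sets with standard Gaussian noise. Let $P$ and $P'$ be the laws of the interaction up to a stopping time $\tau\le T$ under models $\theta$ and $\theta'$. Put $u_t=x_t^\top(\theta'-\theta)$ and $\Sigma=\sum_{t\le\tau}u_t^2$.
\begin{enumerate}
\item[(a)] $\KL(P\|P')=\frac12\E_P\Sigma$, and every statistic $Y\in[0,N]$ satisfies $\E_{P'}Y\le\E_PY+N\sqrt{\KL(P\|P')/2}$.
\item[(b)] If $\Sigma\le\sigma$ always, then $P'(E)^2\le e^{\sigma}P(E)$ for every event $E$ determined by time $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\epsilon_t=r_t-x_t^\top\theta$, the likelihood ratio is $Z=\mathrm dP'/\mathrm dP=\exp(\sum_{t\le\tau}u_t\epsilon_t-\Sigma/2)$. Computing $-\E_P\ln Z$ gives the identity in (a), and the inequality is Pinsker's. For (b), write $Z^2=e^{\Sigma}\exp(\sum_{t\le\tau}2u_t\epsilon_t-2\Sigma)$. The second factor is a stopped exponential martingale under $P$ and has mean one. Hence $\E_PZ^2\le e^\sigma$, and the Cauchy--Schwarz inequality gives $P'(E)^2=(\E_P[Z\mathbf 1_E])^2\le e^\sigma P(E)$.
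\end{proof}

\end{document}
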